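# Regularisation thresholds for two-step estimators of sparse approximate factor models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Poignard and Terada estimate a sparse idiosyncratic covariance matrix in two steps: the loadings are fitted under a diagonal working model, then frozen in a penalised least squares or Gaussian criterion. The first step is biased. We determine, up to constants, how much regularisation keeps this bias out of the selected support. With $p$ variables and pervasive factors, the threshold is $p^{-1}$ for least squares, $p^{-3/2}$ for the Gaussian loss with a SCAD or MCP of fixed shape, and $p^{-2}$ for the Gaussian loss with the Lasso under incoherence. If the tuning parameter dominates the threshold and the sampling error, and is dominated by the non-zero entries, the global minimiser recovers the support. If the tuning parameter and the sampling error are both below the threshold and the bias is non-degenerate, every global minimiser selects a positive fraction of all pairs. We assume evenly spread loadings, a row-sparse and well-conditioned idiosyncratic matrix, and a bounded parameter set. The results extend to weaker factors and, under row-sum constraints, to dimensions far above the sample size.

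## 1. Introduction

In an approximate factor model, the covariance matrix of $p$ variables is $\Sigma_0=\Lambda_0\Lambda_0'+\Psi_0$, where $\Lambda_0$ has few columns. When $\Psi_0$ is sparse, its support lists the pairs of variables that remain correlated once the factors are removed. Most estimators of this support first fit the loadings while ignoring these correlations, which creates an error that does not vanish with the sample size $n$.

For thresholded principal component residuals, [6] obtained the entrywise rate $\sqrt{\log p/n}+p^{-1/2}$, and [2] proved support recovery above that level. The note [10] states, without proof, the improvement of $p^{-1/2}$ to $p^{-1}$. This is the smallest bias term known to us for estimators that fit the loadings once in this way. In [12], the loadings come from the diagonal quasi-maximum likelihood (QML) estimator of [1], and $\Psi$ then minimises a penalised least squares or Gaussian loss. The support recovery result given there for the Gaussian loss requires $n$ to be at least of order $p^5$. The comparison in [12] favours least squares over the Gaussian loss, and non-convex penalties over the Lasso. Its simulations also show false positives that grow with $n$.

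We ask the following question: *how much of the first step bias survives the second step, and does this depend on the loss and on the penalty?* It depends on both. For pervasive factors, and under the conditions stated below, the answer is as follows.

| Second step | Regularisation threshold | Tuning at $\sqrt{\log p/n}$ breaks down at |
|---|---|---|
| Least squares; Lasso, SCAD or MCP | $p^{-1}$ | $n\asymp p^2\log p$ |
| Gaussian; SCAD or MCP of fixed shape | $p^{-3/2}$ | $n\asymp p^3\log p$ |
| Gaussian; Lasso, under incoherence | $p^{-2}$ | $n\asymp p^4\log p$ |

Each line is proved in both directions for global minimisers. Thus the Gaussian loss reduces the bias from $p^{-1}$ to $p^{-2}$ with no explicit correction, and both comparisons in [12] are reversed when the bias dominates. The intermediate exponent is caused by spurious hubs, that is, rows of $\Psi$ with order $p$ non-zero entries. If such rows are excluded, SCAD and MCP succeed down to $p^{-2}$ without incoherence. The upper bound in the first line is the counterpart of [10]. To our knowledge, the other bounds are new.

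Several of our tools are borrowed. We construct witnesses by a fixed point argument, as in [13, 11]. The insensitivity of a score to a nuisance parameter is Neyman orthogonality, see [4]. Global minimisers under concave penalties were studied for regression in [17]. The separation of row-sparse matrices from low-rank directions is the principle of [3]. The main new step, Lemma A.5, handles competitors with dense rows, where that separation fails and the Gaussian loss is almost flat.

Section 2 gives the framework. Sections 3 and 4 treat error bounds and support recovery, and Section 5 gives two applications. The proofs are in Appendix A.

**Notations.** We write $\|A\|_s$, $\|A\|_F$, $\|A\|_\infty$ and $\|A\|_{\max}$ for the spectral, Frobenius, maximum absolute row sum and maximum entry norms. We set $\|A\|_1=\sum_{i,j}|A_{ij}|$ and $\langle A,B\rangle=\operatorname{tr}(A'B)$. For a set $\mathcal E$ of ordered pairs, $A_{\mathcal E}$ is $A$ with the entries outside $\mathcal E$ set to zero.

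All constants are positive and depend only on the number $K$ of Section 2. The constants $c,C$ may change from line to line. The small constant $c_0$ is chosen first, followed by a small $c_1$ and a large $C_1$. In the lemmas and theorems, $c$ and $C$ do not depend on these three choices.

## 2. Framework

We observe i.i.d. centred vectors $X_1,\dots,X_n$ with covariance $\Sigma_0=\Lambda_0\Lambda_0'+\Psi_0$, where $\Lambda_0$ is $p\times m$, $m$ is known and $\Psi_0\succ0$. Let $\mathcal A$ be the support of $\Psi_0$, including the diagonal. Let $d$ be its largest row size and $\psi_{\min}=\min_{\mathcal A}|\Psi_{0,ij}|$. With $\hat S=n^{-1}\sum_iX_iX_i'$, put
$$W=\hat S-\Sigma_0,\qquad w=\|W\|_{\max},\qquad \omega=\|\Sigma_0^{-1/2}W\Sigma_0^{-1/2}\|_s .$$
Our theorems are deterministic statements in $w$ and $\omega$. For uniformly sub-Gaussian coordinates and $n\ge\log p$, we have $w\lesssim\sqrt{\log p/n}$ with probability at least $1-1/p$ [12, Lemma 3.2]. Fix $K\ge4$.

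**Assumption 1.** We have $m\le K$ and, for some $\kappa\in[1,p]$,
$$K^{-1}\kappa I_m\preceq\Lambda_0'\Lambda_0\preceq K\kappa I_m,\qquad\|\Lambda_0\|_{\max}\le K\sqrt{\kappa/p}.$$
With $\mathcal K=\Psi_0^{-1}\otimes\Psi_0^{-1}$, the norms $\|\Psi_0\|_\infty$, $\|\Psi_0^{-1}\|_\infty$ and $\|(\mathcal K_{\mathcal{AA}})^{-1}\|_\infty$ are at most $K$.

The pervasive case is $\kappa=p$. The last condition is the analogue of the bounds on the inverse information in [12, 13]. For block diagonal $\Psi_0$ with bounded block sizes, it follows from the two preceding conditions after enlarging $K$.

**Assumption 2.** $(w+1/p)(d+p/\kappa)\le c_0$.

Define the losses
$$\mathbb G(\Lambda;\Psi)=\log|\Lambda\Lambda'+\Psi|+\operatorname{tr}\{\hat S(\Lambda\Lambda'+\Psi)^{-1}\},\qquad \mathbb F(\Lambda;\Psi)=\tfrac12\|\hat S-\Lambda\Lambda'-\Psi\|_F^2 .$$

**Step 1.** Let $(\tilde\Lambda,\tilde\Psi)$ minimise $\mathbb G$ over all $p\times m$ matrices $\Lambda$ and all diagonal $\Psi$ with entries in $[1/K,K]$.

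**Step 2.** Write $\mathbb G(\Psi)=\mathbb G(\tilde\Lambda;\Psi)$ and $\mathbb F(\Psi)=\mathbb F(\tilde\Lambda;\Psi)$. For $\mathbb L\in\{\mathbb F,\mathbb G\}$, minimise
$$Q(\Psi)=\mathbb L(\Psi)+\sum_{i,j}\rho(\Psi_{ij}),\qquad\Psi\in\Omega .$$

**Assumption 3.** The set $\Omega$ consists of symmetric matrices with eigenvalues in $[1/(2K),2K]$. It contains
$$\mathcal B=\{\Psi=\Psi':\|\Psi-\Psi_0\|_\infty\le1/(2K)\}.$$
Moreover, either (a) $\omega\le c_0$, or (b) $\|\Psi\|_\infty,\|\Psi^{-1}\|_\infty\le2K$ for all $\Psi\in\Omega$.

**Assumption 4.** For some $\gamma>0$, either $\rho(t)=\gamma|t|$, in which case we set $b=\infty$, or $\rho$ is *bounded with shape* $b\in[1/K,\infty)$. The latter means that $\rho$ is even, non-decreasing on $[0,\infty)$, constant on $[b\gamma,\infty)$, and
$$\tfrac12\gamma\min(|t|,b\gamma)\le\rho(t)\le\gamma\min(|t|,b\gamma).$$

**Remark.**

(i) SCAD [5] and MCP [16] are bounded, with $b$ their usual shape parameter. In particular, SCAD with $b=3.7$ is allowed.

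(ii) The losses in [12] are $\mathbb G/(2p)$ and $\mathbb F/p$, so the parameter $\gamma_n$ used there is $\gamma/(2p)$ or $\gamma/p$. As in Section 4 of [12], we penalise all of $\operatorname{vec}(\Psi)$.

(iii) Case (a) of Assumption 3 holds with high probability if $\Sigma_0^{-1/2}X_i$ is a sub-Gaussian vector and $n/p$ is large [15, Theorem 4.6.1]. For large $K$ it covers the sets of [12], provided their eigenvalue bounds leave a fixed margin, $R\ge2\|\Psi_0\|_1$, and $a\le\lambda_{\min}(\Psi_0)/2$. Indeed, Lemma A.1(ii) gives $2\hat S-\tilde\Lambda\tilde\Lambda'-\Psi_0\succeq\frac34\Sigma_0$. Case (b) allows $p\gg n$. We do not need $\Omega$ to be convex.

The *threshold* of the criterion is
$$r=\frac1p\quad\text{if }\mathbb L=\mathbb F,\qquad\qquad r=\frac1{p\kappa}+\frac1{p\sqrt{b\kappa}}\quad\text{if }\mathbb L=\mathbb G. \tag{2.1}$$

## 3. Error bounds

The oracle estimator $\hat\Psi^{\mathcal O}$ minimises $\mathbb L$ over the matrices in $\Omega$ that vanish outside $\mathcal A$.

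**Theorem 3.1.** *Under Assumptions 1–3, the oracle estimator exists and is unique, and*
$$\|\hat\Psi^{\mathcal O}-\Psi_0\|_{\max}\le\begin{cases}C\{w+1/p\},&\mathbb L=\mathbb F,\\ C\{w+1/(p\kappa)\},&\mathbb L=\mathbb G.\end{cases}$$

For the Gaussian Lasso we use the incoherence condition
$$\|\mathcal K_{\mathcal A^c\mathcal A}(\mathcal K_{\mathcal{AA}})^{-1}\|_\infty\le1-1/K. \tag{3.1}$$
Its left side is zero when $\mathcal A$ is a union of disjoint full diagonal blocks.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold, $\rho$ is the Lasso, and $C_1(w+r)\le\gamma\le c_1/d$. If $\mathbb L=\mathbb G$, suppose also (3.1). Then $Q$ has a unique global minimiser $\hat\Psi$. It vanishes outside $\mathcal A$ and satisfies $\|\hat\Psi-\Psi_0\|_{\max}\le C\gamma$. In particular, its support is $\mathcal A$ if $\psi_{\min}>C\gamma$.*

**Remark.** Both losses receive the same error $L=\tilde\Lambda\tilde\Lambda'-\Lambda_0\Lambda_0'$. The least squares score contains $L$ itself. The Gaussian score contains $\Sigma^{-1}L\Sigma^{-1}$, where $\Sigma=\tilde\Lambda\tilde\Lambda'+\Psi$. Every first order term of $L$ has a factor $\tilde\Lambda$, which $\Sigma^{-1}$ shrinks by a factor of order $\kappa$.

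## 4. Support recovery

Bounded penalties require no incoherence condition.

**Theorem 4.1.** *Suppose Assumptions 1–4 hold, $b<\infty$ and $\psi_{\min}\ge C_1b\gamma$.*

*(i) If $\gamma\ge C_1(w+r)$, then $\hat\Psi^{\mathcal O}$ has support $\mathcal A$ and is the unique global minimiser of $Q$.*

*(ii) Let $\mathbb L=\mathbb G$, and suppose only that $\gamma\ge C_1\{w+1/(p\kappa)\}$. Then $\hat\Psi^{\mathcal O}$ has support $\mathcal A$. For a constant $\varepsilon>0$, it is the unique minimiser of $Q$ among the $\Psi\in\Omega$ that have, in each row, at most $\varepsilon p$ entries of modulus above $b\gamma$. In particular, it is a strict local minimiser, and it is the unique minimiser subject to at most $\varepsilon p$ non-zero entries per row.*

A converse requires the first step to be biased. Let $D_0$ be the diagonal part of $\Psi_0$, and let $P_0^\perp$ be the orthogonal projector onto the complement of the column space of $\Lambda_0$. We call the model *non-degenerate* if
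$$\|P_0^\perp\Psi_0D_0^{-1}\Lambda_0\|_F\ge\sqrt\kappa/K. \tag{4.1}$$
By Kruskal's criterion [9], the left side vanishes exactly when the factor scores weighted by $D_0^{-1}$ coincide with the generalised least squares scores.

**Theorem 4.2.** *Suppose Assumptions 1–4 and (4.1) hold, $w\le c_1/p$ and $\gamma\le c_1r$. Then the number of non-zero entries outside $\mathcal A$ of any global minimiser of $Q$ is at least*
$$cp^2\quad\text{if }\mathbb L=\mathbb F,\qquad\qquad\frac{cp^2}{1+\kappa p^2w^2}\quad\text{if }\mathbb L=\mathbb G .$$

**Remark.**

(i) The proof explains (2.1). Absorbing part of the dense matrix $L$ into $\Psi$ lowers $\mathbb F$ by order $1$, and lowers $\mathbb G$ by order $1/\kappa$. It costs at most order $\min(p\gamma,bp^2\gamma^2)$ in penalty. Theorems 3.2 and 4.1 show that no other competitor, including one with only a few dense rows, improves on this balance by more than a constant.

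(ii) Take the Gaussian loss, $\kappa=p$, fixed $b$, and $w+p^{-2}\ll\gamma\ll p^{-3/2}$. Under the conditions of Theorems 4.1(ii) and 4.2, the oracle is a strict local minimiser with the correct support, whereas every global minimiser has order $p^2$ false positives. Under (3.1), the Lasso with the same $\gamma$ has none.

(iii) Corollaries 4.1 and 4.2 of [12] allow $\gamma_n\asymp\sqrt{p/n}$ for arbitrarily large $n$. Theorem 4.2 shows that they need an additional lower bound on $\gamma_n$ that does not vanish with $n$.

The threshold also limits the size of the entries that can be recovered, whatever the tuning. Let $p$ be even, $m=1$ and
$$\Lambda_0=\sqrt{\kappa/p}\,(1,0,1,0,\dots,1,0,0,0)'.$$
Let $\Psi_0$ consist of $2\times2$ correlation blocks, with correlation $1/2$ in all blocks but the last and $\vartheta\in(0,1/2]$ in the last. Take $\hat S=\Sigma_0$ and $\Omega=\{(2K)^{-1}I_p\preceq\Psi\preceq2KI_p\}$. For $3/c_0\le\kappa\le p$, Assumptions 1–3, (3.1) and (4.1) hold.

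**Proposition 4.3.** *There is a constant $c_2$ such that, in this noiseless model with $\vartheta\le c_2r$ and under Assumption 4, no $\gamma>0$ yields a global minimiser with support $\mathcal A$.*

For the Lasso or a fixed shape $b$, Theorems 3.2 and 4.1 give recovery in the same model, for large $p$, once $\vartheta$ exceeds a large multiple of $r$.

## 5. Applications

### 5.1. Admissible sample sizes

Let $\alpha=2$ for least squares, $\alpha=3$ for the Gaussian loss with a bounded penalty, and $\alpha=4$ for the Gaussian Lasso.

**Corollary 5.1.** *Suppose Assumptions 1, 3 (case (b)) and 4 hold, together with (4.1), and with (3.1) for the Gaussian Lasso. Let $\kappa=p$, $d\le K$, and $b\le K$ or $b=\infty$. Let the coordinates of $X_i$ have sub-Gaussian norm at most $K$. There are constants $C_2,C_3$ such that, if*
$$\gamma=C_2\sqrt{\log p/n},\qquad\psi_{\min}\ge C_3\gamma,\qquad\min(p,n/\log p)\ge C_3,$$
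*then the following holds with probability at least $1-1/p$.*

*(i) If $n\le p^\alpha\log p/C_3$, the global minimiser is unique and has support $\mathcal A$.*

*(ii) If $n\ge C_3p^\alpha\log p$, every global minimiser has at least $cp^2$ false positives.*

### 5.2. Repeating the two steps

Iteration was suggested for thresholding estimators in [2]. Let $\hat\Psi^{(1)}$ be the Gaussian Lasso estimator. Obtain $\hat\Psi^{(k+1)}$ by repeating Step 2, on the same set $\Omega$, with loadings that minimise $\mathbb G(\cdot\,;\hat\Psi^{(k)})$.

**Corollary 5.2.** *Suppose Assumptions 1–3 and (3.1) hold, $w\le\bar w$, and $C_1d\{\bar w+1/(p\kappa)\}\le c_1$. There are tuning parameters depending only on $(\bar w,p,\kappa,d,K)$, and a constant $C_4$, such that every $\hat\Psi^{(k)}$ vanishes outside $\mathcal A$ and*
$$\|\hat\Psi^{(k)}-\Psi_0\|_{\max}\le C_4\Big\{\bar w+\frac1{p\kappa}\Big(\frac{C_4d}{p\kappa}\Big)^{k-1}\Big\}.$$

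For pervasive factors, bounded $d$ and fixed $k$, the bias is therefore $O(p^{-2k})$.

## 6. Discussion

The flatness of the Gaussian loss, which is an obstacle in [12], has two effects. It suppresses the error in the loadings, and it makes dense perturbations of $\Psi$ depend delicately on the penalty. Formula (2.1) quantifies both.

Our lower bounds concern the two-step estimators. They are not minimax bounds, and they do not apply to procedures that re-estimate the low-rank part, such as [3, 8] or the iteration above. We have not tracked constants or studied the computation of global minimisers. The results therefore do not rank the methods at the moderate dimensions simulated in [12].

## Appendix A: Technical appendix

### A.1. Intermediary results

Assumptions 1–3 are in force. To cover Corollary 5.2, we let $\tilde\Lambda$ minimise $\mathbb G(\cdot\,;D)$ for some $D\succ0$ with
$$\|D\|_\infty,\|D^{-1}\|_\infty\le2K,\qquad\|D-\Psi_0\|_\infty\le2Ke,\qquad0<e\le1 .$$
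Step 1 corresponds to $D=\tilde\Psi$ and $e=1$. Put $L=\tilde\Lambda\tilde\Lambda'-\Lambda_0\Lambda_0'$ and
$$\delta=w+\frac ep,\qquad\xi=w+\frac e{p\sqrt\kappa},\qquad\zeta=w+\frac e{p\kappa}.$$
By Assumption 2, each of $d\delta$, $d/p$, $p\delta/\kappa$ and $1/\kappa$ is at most $c_0$. Also
$$\zeta\le\xi\le\delta,\qquad\delta/\sqrt\kappa\le\xi,\qquad\delta/\kappa\le\zeta,\qquad p\delta^2/\kappa\le2\zeta. \tag{A.1}$$
A Neumann series gives $\|\Psi\|_\infty,\|\Psi^{-1}\|_\infty\le2K$ on $\mathcal B$. We often use $\|A_1BA_2'\|_{\max}\le\|A_1\|_\infty\|B\|_{\max}\|A_2\|_\infty$.

Part (i) of the first lemma is an entrywise eigenvector bound of a familiar kind, see [7].

**Lemma A.1.** *After a rotation of $\tilde\Lambda$, put $E=\tilde\Lambda-\Lambda_0$.*

*(i) We have $\tilde\Lambda'\tilde\Lambda\succeq c\kappa I_m$, $\|\tilde\Lambda\|_{\max}\le C\sqrt{\kappa/p}$, $\|E\|_{\max}\le C\delta\sqrt{p/\kappa}$ and $\|L\|_{\max}\le C\delta$.*

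*(ii) If $\omega\le c_0$, then $\|\Sigma_0^{-1/2}L\Sigma_0^{-1/2}\|_s\le C\sqrt{c_0}$.*

*(iii) For the estimator of Step 1, (4.1) and $w\le c_1/p$ imply $\|P_0^\perp L\|_F\ge c$.*

*Proof.* (i) Write $\hat S-D=\Lambda_0\Lambda_0'+\Xi$, where $\Xi=\Psi_0-D+W$. Then $\|\Xi\|_\infty\le Cp\delta\le Cc_0\kappa$. By Weyl's inequality, the $m$ largest eigenvalues of $D^{-1/2}(\hat S-D)D^{-1/2}$ lie in $[c\kappa,C\kappa]$.

When these eigenvalues are positive, the columns of $D^{-1/2}\tilde\Lambda$ are, up to rotation, corresponding orthonormal eigenvectors multiplied by the square roots of the eigenvalues ([14, Appendix A], with unit noise variance). Hence
$$(\hat S-D)D^{-1}\tilde\Lambda=\tilde\Lambda\Gamma,\qquad\Gamma=\tilde\Lambda'D^{-1}\tilde\Lambda,\qquad c\kappa I_m\preceq\Gamma\preceq C\kappa I_m. \tag{A.2}$$
This gives the first claim.

Put $V_0=D^{-1}\tilde\Lambda\Gamma^{-1}$ and $N=\Lambda_0'V_0$. Then $\|V_0\|_s\le C/\sqrt\kappa$, $V_0'\tilde\Lambda=I_m$ and $\tilde\Lambda=\Lambda_0N+\Xi V_0$. It follows that $N'N=I_m-V_0'\Xi V_0$. Rotate $\tilde\Lambda$ so that $N$ is symmetric and positive semi-definite. Then $\|N-I_m\|_s\le Cp\delta/\kappa$, and
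$$E=\Lambda_0(N-I_m)+\Xi V_0. \tag{A.3}$$
Since $\|V_0\|_{\max}\le C\|\tilde\Lambda\|_{\max}/\kappa$, we obtain
$$\|E\|_{\max}\le C(p\delta/\kappa)\big(\sqrt{\kappa/p}+\|E\|_{\max}\big).$$
Absorbing the last term bounds $E$, and hence $\tilde\Lambda$ and $L=\Lambda_0E'+E\tilde\Lambda'$.

(ii) The matrix $V_0'\Sigma_0V_0=N'N+V_0'\Psi_0V_0$ is bounded, so $\|\Sigma_0^{-1/2}WV_0\|_s\le C\omega$. By (A.3),
$$\|\Sigma_0^{-1/2}E\|_s\le C(p\delta/\kappa+\kappa^{-1/2}+\omega)\le C\sqrt{c_0}.$$
Now use $L=\Lambda_0E'+E\Lambda_0'+EE'$ and $\|\Sigma_0^{-1/2}\Lambda_0\|_s\le1$.

(iii) Let $\tilde\Sigma=\tilde\Lambda\tilde\Lambda'+D$ and $\hat R=\hat S-\tilde\Lambda\tilde\Lambda'=\Psi_0+W-L$. By (A.2), $(\tilde\Sigma-\hat S)D^{-1}\tilde\Lambda=0$. Woodbury's identity then gives
$$\tilde\Sigma^{-1}(\tilde\Sigma-\hat S)\tilde\Sigma^{-1}=D^{-1}(D-\hat R)D^{-1}.$$
The diagonal of this matrix is the gradient of the first step loss in $D$. So $D_{ii}$ is the projection of $\hat R_{ii}$ onto $[1/K,K]$. This interval contains $\Psi_{0,ii}$, and therefore $\|D-D_0\|_s\le C\delta$. Together with (i), this yields
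$$\|\Xi D^{-1}\tilde\Lambda-(\Psi_0-D_0)D_0^{-1}\Lambda_0\|_F\le C\sqrt\kappa\,(\delta+pw+p\delta/\kappa)\le\sqrt\kappa/(2K).$$
By (A.2), $P_0^\perp LD^{-1}\tilde\Lambda=P_0^\perp\tilde\Lambda\Gamma=P_0^\perp\Xi D^{-1}\tilde\Lambda$. By (4.1), this matrix has Frobenius norm at least $\sqrt\kappa/(2K)$. Since $\|D^{-1}\tilde\Lambda\|_s\le C\sqrt\kappa$, the claim follows. ∎

Write $\Theta_\Psi=(\tilde\Lambda\tilde\Lambda'+\Psi)^{-1}$. The gradient of $\mathbb G$ is
$$Z(\Psi)=\Theta_\Psi(\Psi-\Psi_0+L-W)\Theta_\Psi. \tag{A.4}$$

**Lemma A.2.** *Let $\Psi\succ0$ satisfy $\|\Psi\|_\infty,\|\Psi^{-1}\|_\infty\le2K$, and put $\Theta=\Theta_\Psi$. Then*
$$\|\Theta-\Psi^{-1}\|_{\max}\le C/p,\qquad\|\Theta\|_\infty\le C,\qquad\|\Theta\tilde\Lambda\|_{\max}\le C/\sqrt{p\kappa},$$
$$\|\Theta L\Theta\|_{\max}\le C(\delta+p\delta^2)/\kappa,\qquad\|\Theta(L-W)\Theta\|_{\max}\le C\zeta .$$

*Proof.* Woodbury's identity gives
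$$\Theta\tilde\Lambda=\Psi^{-1}\tilde\Lambda(I_m+\tilde\Lambda'\Psi^{-1}\tilde\Lambda)^{-1},\qquad\Theta-\Psi^{-1}=-(\Theta\tilde\Lambda)(\Psi^{-1}\tilde\Lambda)'.$$
The first three bounds follow from Lemma A.1(i). For the last two, use $L=\tilde\Lambda E'+E\tilde\Lambda'-EE'$, the bound $\|\Theta E\|_{\max}\le C\delta\sqrt{p/\kappa}$, and (A.1). ∎

**Lemma A.3.** *For $0\le g\le c_1/d$, there is $\Psi^*\in\mathcal B$ vanishing outside $\mathcal A$ such that*
$$\|\Psi^*-\Psi_0\|_{\max}\le C(\zeta+g),\qquad Z(\Psi^*)_{\mathcal A}=-gT_{\mathcal A}\quad\text{for some }T\in\partial\|\Psi^*\|_1 .$$
*Under (3.1), we also have $\|Z(\Psi^*)_{\mathcal A^c}\|_{\max}\le\{1-1/(2K)\}g+C\zeta$.*

*Proof.* Consider symmetric $\Delta$ supported in $\mathcal A$ with $\|\Delta\|_{\max}\le t$, where $dt\le1/(2K)$. Then $\Psi=\Psi_0+\Delta$ lies in $\mathcal B$, and $\|\Psi^{-1}-\Psi_0^{-1}\|_\infty\le Cdt$. By (A.4) and Lemma A.2, the remainder $\mathcal R(\Delta)=Z(\Psi)-\Psi_0^{-1}\Delta\Psi_0^{-1}$ satisfies
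$$\|\mathcal R(\Delta)\|_{\max}\le C'\zeta+C'd(t+1/p)t .$$
Take $t=2K(C'\zeta+g)$, so that $d(t+1/p)\le C(c_0+c_1)$. Identifying matrices with their vectorisations, consider
$$\Delta\mapsto\big\{-(\mathcal K_{\mathcal{AA}})^{-1}(\mathcal R(\Delta)+gT)_{\mathcal A}:\ T=T'\in\partial\|\Psi_0+\Delta\|_1\big\}.$$
This correspondence has a closed graph and non-empty convex values. Its values are symmetric, with entries bounded by $t/2+KC'd(t+1/p)t\le t$. Kakutani's theorem gives a fixed point $\Delta$, and we set $\Psi^*=\Psi_0+\Delta$. At this point
$$Z_{\mathcal A^c}=-\mathcal K_{\mathcal A^c\mathcal A}(\mathcal K_{\mathcal{AA}})^{-1}(\mathcal R+gT)_{\mathcal A}+\mathcal R_{\mathcal A^c}.$$
Under (3.1), its entries are at most $(1-1/K)g+2\|\mathcal R\|_{\max}$ in modulus, which proves the last claim. ∎

For this $\Psi^*$, put $\Sigma_*=\tilde\Lambda\tilde\Lambda'+\Psi^*$, $\Theta_*=\Sigma_*^{-1}$, $Z=Z(\Psi^*)$ and
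$$\|\Delta\|_*=\|\Theta_*^{1/2}\Delta\Theta_*^{1/2}\|_F .$$

**Lemma A.4.** *Let $\Psi\in\Omega$, $\Delta=\Psi-\Psi^*$ and $\mathcal D=\mathbb G(\Psi)-\mathbb G(\Psi^*)-\langle Z,\Delta\rangle$.*

*(a) If $\omega\le c_0$, then $c\|\Delta\|_*^2\le\mathcal D\le C\|\Delta\|_*^2$.*

*(b) If $\omega>c_0$, then $\mathcal D\ge c\|\Delta\|_F^2-C(\zeta/c_0)\|\Delta_{\mathcal A^c}\|_1$.*

*Proof.* Let $B=\Theta_*^{1/2}\Delta\Theta_*^{1/2}$ and $B_2=B(I_p+B)^{-1}B$. Since $c\Psi^*\preceq\Psi\preceq C\Psi^*$, the eigenvalues of $I_p+B$ lie in $[c,C]$. Direct expansion gives
$$\mathcal D=\operatorname{tr}\{\log(I_p+B)-B(I_p+B)^{-1}\}-\langle Y_1+Y_2,B_2\rangle,$$
where
$$Y_1=\Theta_*^{1/2}(\Psi^*-\Psi_0)\Theta_*^{1/2},\qquad Y_2=\Theta_*^{1/2}(L-W)\Theta_*^{1/2}.$$
The trace term and $\operatorname{tr}B_2$ both lie between constant multiples of $\|\Delta\|_*^2$, and $B_2\succeq0$. As $\|Y_1\|_s\le Cd(\zeta+g)\le C(c_0+c_1)$, the term in $Y_1$ can be absorbed.

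In case (a), Lemma A.1(ii) gives $\Sigma_*\succeq\Sigma_0/2$ and $\|Y_2\|_s\le C\sqrt{c_0}$. So the term in $Y_2$ can be absorbed as well.

In case (b), Assumption 3(b) holds, so Lemma A.2 applies to both $\Psi$ and $\Psi^*$. Let $s_i=\sum_j|\Delta_{ij}|$. Then
$$|\langle Y_2,B_2\rangle|=|\langle\Theta_*(L-W)\Theta_*,\Delta\Theta_\Psi\Delta\rangle|\le C\zeta\sum_{i,j}s_i|(\Theta_\Psi)_{ij}|s_j\le C\zeta\sum_is_i^2 .$$
Let $P$ project onto the column space of $\tilde\Lambda$. We have $\|P\|_{\max}\le C/p$ and $\|P^\perp\Sigma_*P^\perp\|_s\le2K$. Thus
$$\|\Delta\|_F^2\le\|P^\perp\Delta P^\perp\|_F^2+2\|\Delta P\|_F^2\le C\|\Delta\|_*^2+\frac Cp\sum_is_i^2 .$$
Hence $\mathcal D\ge c\|\Delta\|_F^2-C(\zeta+1/p)\sum_is_i^2$. Splitting each row between $\mathcal A$ and $\mathcal A^c$, and using $s_i\le4K$, gives
$$\sum_is_i^2\le2d\|\Delta\|_F^2+8K\|\Delta_{\mathcal A^c}\|_1 .$$
To conclude, note that $d(\zeta+1/p)\le2c_0$, and that $c_0<\omega\le Kpw$ implies $1/p\le K\zeta/c_0$. ∎

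The next lemma bounds what a competitor can gain from false entries.

**Lemma A.5.** *There is a constant $\varepsilon>0$ with the following property. Take $g=0$ and a symmetric $\Delta$. Partition $\mathcal A^c$ into symmetric sets $\mathcal H$ and $\mathcal S$. Let $J$ be the set of rows containing more than $\varepsilon p$ elements of $\mathcal H$, so that $p|J|\le|\mathcal H|/\varepsilon$. With $x=\|\Delta\|_*$ and $y=\|\Delta_{\mathcal S}\|_F$,*
$$|\langle Z,\Delta\rangle|\le C\zeta\big\{\|\Delta_{\mathcal S}\|_1+\sqrt{|\mathcal H|}\,(x+y)\big\}+C\xi\sqrt{p|J|}\,x. \tag{A.5}$$
*Moreover, for every $t>0$,*
$$\#\{(i,j)\in\mathcal A:|\Delta_{ij}|\ge t\}\le C\frac dp|\mathcal H|+C\frac{x^2+y^2}{t^2}. \tag{A.6}$$

*Proof.* We have $Z_{\mathcal A}=0$ and $\|\Psi^*-\Psi_0+L-W\|_{\max}\le C\delta$. By (A.4) and Lemmas A.2 and A.3,
$$\|Z\|_{\max}\le C\zeta,\qquad\|Z\tilde\Lambda\|_{\max}\le C\delta\sqrt{p/\kappa},\qquad\|\tilde\Lambda'Z\tilde\Lambda\|_{\max}\le Cp\delta/\kappa. \tag{A.7}$$

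*Case 1: $|J|>\varepsilon p$.* By (A.7) and (A.1),
$$\|\Sigma_*^{1/2}Z\Sigma_*^{1/2}\|_F\le C\big(\|Z\|_F+\|Z\tilde\Lambda\|_F+\|\tilde\Lambda'Z\tilde\Lambda\|_F\big)\le Cp\xi .$$
Since $p\le\sqrt{p|J|/\varepsilon}$, the Cauchy–Schwarz inequality gives (A.5). Since $|\mathcal A|\le dp$ and $|\mathcal H|\ge\varepsilon^2p^2$, (A.6) holds too.

*Case 2: $|J|\le\varepsilon p$.* Let $\Lambda_1$ be $\tilde\Lambda$ with the rows in $J$ set to zero. For small $\varepsilon$, Lemma A.1(i) gives $\Lambda_1'\Lambda_1\succeq c\kappa I_m$. Define
$$V=\Lambda_1(\Lambda_1'\Lambda_1)^{-1},\qquad\Pi=\Lambda_1V',\qquad M=I_p-\tilde\Lambda V'.$$
Then $\Pi$ is an orthogonal projector, and $\|\Pi\|_{\max}\le C/p$, $\|V\|_s\le C/\sqrt\kappa$ and $\|M\|_s\le C$, uniformly in small $\varepsilon$. Because $V'\tilde\Lambda=I_m$, we have $M\Sigma_*M'=M\Psi^*M'$ and $V'\Sigma_*V=I_m+V'\Psi^*V$. Therefore
$$\|M\Delta M'\|_F+\|M\Delta V\|_F\le Cx. \tag{A.8}$$

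We first control $\Delta^0=\Delta_{J^c\times J^c}$. Restricting $M\Delta M'$ to $J^c\times J^c$ gives $\Pi^\perp\Delta^0\Pi^\perp$, whose Frobenius norm is thus at most $Cx$. Taking $c_0\le\varepsilon$, the matrix $X=(\Delta^0)_{\mathcal A\cup\mathcal H}$ has at most $2\varepsilon p$ non-zero entries per row. Hence
$$\|X\Pi\|_F^2\le\frac Cp\sum_i\Big(\sum_j|X_{ij}|\Big)^2\le C\varepsilon\|X\|_F^2 .$$
Fix $\varepsilon$ so that the last coefficient is at most $1/4$. Then $\|X\|_F^2\le2\|\Pi^\perp X\Pi^\perp\|_F^2$. As $\|\Delta^0-X\|_F\le y$, we get
$$\|\Delta^0\|_F\le C(x+y). \tag{A.9}$$
At most $2d|J|$ elements of $\mathcal A$ lie outside $J^c\times J^c$, so (A.6) follows.

Next put $U=\Delta V-\frac12\tilde\Lambda V'\Delta V$, so that
$$\Delta=M\Delta M'+\tilde\Lambda U'+U\tilde\Lambda' .$$
Write $U=U_1+U_2$, where $U_1$ keeps the rows in $J^c$ and $U_2$ keeps those in $J$. Since the rows of $V$ in $J$ vanish,
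$$U_1=(I_p-\Pi/2)\Delta^0V,\qquad U=M\Delta V+\tfrac12\tilde\Lambda V'\Delta^0V .$$
By (A.8) and (A.9),
$$\|U_1\|_F\le C(x+y)/\sqrt\kappa,\qquad\|U_2\|_F\le C(x+y/\sqrt\kappa).$$
The matrix $\Phi=M\Delta M'+\tilde\Lambda U_1'+U_1\tilde\Lambda'$ therefore satisfies $\|\Phi\|_F\le C(x+y)$. It agrees with $\Delta$ on $J^c\times J^c$, and
$$\langle Z,\Delta\rangle=\langle Z,\Phi\rangle+2\langle Z\tilde\Lambda,U_2\rangle .$$
Outside $\mathcal S\cap(J^c\times J^c)$, the matrix $Z$ has at most $|\mathcal H|+2p|J|\le C|\mathcal H|$ non-zero entries. Thus (A.7) gives
$$|\langle Z,\Phi\rangle|\le C\zeta\big\{\|\Delta_{\mathcal S}\|_1+\sqrt{|\mathcal H|}(x+y)\big\},$$
$$|\langle Z\tilde\Lambda,U_2\rangle|\le C\sqrt{p|J|}\Big(\frac{\delta x}{\sqrt\kappa}+\frac{\delta y}\kappa\Big).$$
With (A.1), these two bounds prove (A.5). ∎

### A.2. Proofs

Recall that $\hat R=\hat S-\tilde\Lambda\tilde\Lambda'$ satisfies $\|\hat R-\Psi_0\|_{\max}\le C\delta$. Considering $|t|\le b\gamma$ and $|t|>b\gamma$ separately, Assumption 4 gives, for every $u>0$,
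$$ut^2+\rho(t)\ge\min(1/2,u/K)\,\gamma|t|. \tag{A.10}$$

***Proof of Theorem 3.1.*** For $\mathbb F$, the matrix $\hat R_{\mathcal A}$ lies in $\mathcal B$, so it is the oracle. For $\mathbb G$, take $\Psi^*$ from Lemma A.3 with $g=0$. Any competitor supported in $\mathcal A$ has $\Delta_{\mathcal A^c}=0$ and $\langle Z,\Delta\rangle=0$. By Lemma A.4, $\Psi^*$ is the unique minimiser. ∎

***Proof of Theorem 3.2.*** For $\mathbb F$, the unconstrained minimiser is $\hat R$ soft-thresholded at $\gamma$. It vanishes outside $\mathcal A$ and is entrywise within $2\gamma$ of $\Psi_0$. Hence it lies in $\mathcal B\subseteq\Omega$.

For $\mathbb G$, take $\Psi^*$ from Lemma A.3 with $g=\gamma$. For $\Psi=\Psi^*+\Delta\in\Omega$, the subgradient inequality on $\mathcal A$ gives
$$Q(\Psi)-Q(\Psi^*)\ge\mathcal D+\Big(\frac\gamma{2K}-C\zeta\Big)\|\Delta_{\mathcal A^c}\|_1 .$$
Since $\gamma\ge C_1\zeta$, both cases of Lemma A.4 make the right side positive for $\Delta\ne0$. ∎

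***Proof of Theorem 4.1.*** Put $\tau=b\gamma$ and $\Delta=\Psi-\hat\Psi^{\mathcal O}$, where $\Psi\in\Omega$. By Theorem 3.1, $|\hat\Psi^{\mathcal O}_{ij}|\ge(1+C_1/2)\tau$ on $\mathcal A$. So the oracle has support $\mathcal A$, and for $(i,j)\in\mathcal A$,
$$\rho(\Psi_{ij})-\rho(\hat\Psi^{\mathcal O}_{ij})\ge-\gamma\tau\,\mathbf 1\{|\Delta_{ij}|\ge C_1\tau/2\}\ge-4K\Delta_{ij}^2/C_1^2. \tag{A.11}$$

Suppose first that $\mathbb L=\mathbb F$, or that $\mathbb L=\mathbb G$ and $\omega>c_0$. Expanding the square in the former case, and using Lemma A.4(b) and (A.7) in the latter, we find
$$\mathbb L(\Psi)-\mathbb L(\hat\Psi^{\mathcal O})\ge c\|\Delta\|_F^2-\frac{C\gamma}{c_0C_1}\|\Delta_{\mathcal A^c}\|_1 .$$
Apply (A.10) on $\mathcal A^c$ and (A.11) on $\mathcal A$. For large $C_1$, this gives $Q(\Psi)>Q(\hat\Psi^{\mathcal O})$ whenever $\Delta\neq0$.

Now let $\mathbb L=\mathbb G$ and $\omega\le c_0$. Apply Lemma A.5 with
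$$\mathcal H=\{(i,j)\in\mathcal A^c:|\Psi_{ij}|>\tau\},$$
and put $\pi=\gamma\|\Delta_{\mathcal S}\|_1+\gamma\tau|\mathcal H|$. The penalty of $\Psi$ on $\mathcal A^c$ is at least $\pi/2$. Moreover,
$$\|\Delta_{\mathcal S}\|_1\le\pi/\gamma,\qquad|\mathcal H|\le\pi/(b\gamma^2),\qquad y^2\le\tau\|\Delta_{\mathcal S}\|_1\le b\pi .$$
Hence (A.5) yields
$$|\langle Z,\Delta\rangle|\le C\frac\zeta\gamma\,\pi+C\,\frac{\zeta+\xi\mathbf 1\{J\ne\emptyset\}}{\sqrt b\,\gamma}\,\sqrt\pi\,x\le\frac C{C_1}(x^2+\pi).$$
In part (i), the last inequality holds because $\zeta+\xi/\sqrt b\le C(w+r)$. In part (ii), it holds because $J=\emptyset$ and $\gamma\ge C_1\zeta$.

By the first inequality in (A.11), and (A.6) with $t=C_1\tau/2$, the penalty on $\mathcal A$ decreases by at most
$$C\frac dp\,\pi+\frac C{C_1^2}\Big(\frac{x^2}b+\pi\Big).$$
Combining these bounds with Lemma A.4(a) gives
$$Q(\Psi)-Q(\hat\Psi^{\mathcal O})\ge c(x^2+\pi),$$
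which is positive for $\Delta\neq0$. Finally, $d\le\varepsilon p$, so the oracle and all matrices close enough to it satisfy the restriction in (ii). ∎

***Proof of Theorem 4.2.*** Here $\delta\le2/p$ and $\omega\le Kpw\le c_0$. Every matrix in $\mathcal B$ has total penalty at most
$$\min(2Kp\gamma,\ bp^2\gamma^2). \tag{A.12}$$
Let $\hat\Psi$ be a global minimiser, and let $\mathcal H$ be its support outside $\mathcal A$.

*Least squares.* By Lemma A.1,
$$\|\hat R_{\mathcal A^c}\|_F\ge\|L\|_F-pw-C\delta\sqrt{dp}\ge c .$$
For a small constant $t$, the matrix $\hat R_{\mathcal A}+t\hat R_{\mathcal A^c}$ belongs to $\mathcal B$. Its loss is $(1-t)^2\mathbb F(\hat\Psi^{\mathcal O})\le\mathbb F(\hat\Psi^{\mathcal O})-c$, and its penalty is at most $2Kc_1$. Since penalties are non-negative, for small $c_1$ we obtain
$$c\le\mathbb F(\hat\Psi^{\mathcal O})-\mathbb F(\hat\Psi)\le\tfrac12\|\hat R_{\mathcal H}\|_F^2\le C|\mathcal H|/p^2 .$$

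*Gaussian loss.* Take $g=0$, so that $\Psi^*=\hat\Psi^{\mathcal O}$. We have $\|\Sigma_*\|_s\le C\kappa$ and $\|P_0^\perp\Sigma_*P_0^\perp\|_s\le\|E\|_F^2+2K\le C$. Lemma A.1(iii) therefore gives
$$c\le\|P_0^\perp L\|_F\le\|P_0^\perp\Sigma_*^{1/2}\|_s\,\|L\|_*\,\|\Sigma_*^{1/2}\|_s\le C\sqrt\kappa\,\|L\|_* .$$
By (A.4) and Lemma A.2,
$$\big|\langle Z,L\rangle-\|L\|_*^2\big|=|\langle\Psi^*-\Psi_0-W,\Theta_*L\Theta_*\rangle|\le\frac{Cp\zeta}\kappa\le\frac{C(c_0+c_1)}\kappa\le\tfrac12\|L\|_*^2 .$$
Since $\|L\|_\infty\le C$ and $\|\Psi^*-\Psi_0\|_\infty\le Cc_0$, the matrix $\Psi^*-tL$ belongs to $\mathcal B$ for a small constant $t$. For such $t$, Lemma A.4(a) gives
$$\mathbb G(\Psi^*-tL)-\mathbb G(\Psi^*)\le-(t/2-Ct^2)\|L\|_*^2\le-c/\kappa .$$
The condition $\gamma\le c_1r$ implies $\gamma\le2c_1/(p\kappa)$ or $\gamma\le2c_1/(p\sqrt{b\kappa})$. In either case (A.12) is at most $4Kc_1/\kappa$. Consequently $\mathbb G(\hat\Psi)\le\mathbb G(\Psi^*)-c/\kappa$.

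On the other hand, $\Delta=\hat\Psi-\Psi^*$ vanishes on $\mathcal S=\mathcal A^c\setminus\mathcal H$. Lemmas A.4(a) and A.5 give
$$\mathbb G(\hat\Psi)-\mathbb G(\Psi^*)\ge cx^2-C\xi\sqrt{|\mathcal H|}\,x\ge-C\xi^2|\mathcal H| .$$
Thus $|\mathcal H|\ge c/(\kappa\xi^2)$, and $\kappa\xi^2\le2(1+\kappa p^2w^2)/p^2$ completes the proof. ∎

***Proof of Proposition 4.3.*** Suppose a global minimiser has support $\mathcal A$. By Theorem 4.2, $\gamma>c_1r$.

Let $v$ be the vector of the last two coordinates of $\tilde\Lambda$. Equation (A.2) gives $c\kappa\|v\|_2\le C\|v\|_2$, so $v=0$. The last block of the minimiser therefore contributes separately to $Q$. Call this block $M$, and let $t=M_{12}\ne0$.

For least squares, replacing $t$ by zero keeps the matrix in $\Omega$ and lowers $Q$ by $t^2-2\vartheta t+2\rho(t)$.

For the Gaussian loss, the block contributes $\operatorname{tr}f(M)-2\vartheta t/\det M$, where $f(s)=\log s+1/s$. Define $h=f$ on $(0,1]$ and $h(s)=1+u(s-1)^2$ on $[1,2K]$. Choose the constant $u\in(0,1/2]$ so small that $h\le f$. Since $f'(1)=0$ and $f''\ge1$ on $(0,1]$, the function $\phi(s)=h(s)-us^2$ is convex. Jensen's inequality gives $\operatorname{tr}\phi(M)\ge\phi(M_{11})+\phi(M_{22})$, and hence
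$$\operatorname{tr}f(M)\ge h(M_{11})+h(M_{22})+2ut^2\ge f(M_{11}\wedge1)+f(M_{22}\wedge1)+2ut^2 .$$
Replacing $M$ by $\operatorname{diag}(M_{11}\wedge1,M_{22}\wedge1)$ keeps the matrix in $\Omega$ and does not increase the diagonal penalty. It lowers $Q$ by at least $2ut^2-C\vartheta|t|+2\rho(t)$.

By (A.10), both decreases are at least $(c\gamma-C\vartheta)|t|$. This is positive for small $c_2$, a contradiction. ∎

***Proof of Corollary 5.1.*** Work on the event $w\le C\sqrt{\log p/n}$, on which Assumption 2 holds for large $C_3$. Note that $r\asymp p^{-\alpha/2}$.

In case (i), $C_1(w+r)\le\gamma\le c_1/d$ when $C_2$, and then $C_3$, are large. Theorem 3.2 or 4.1 applies.

In case (ii), a large $C_3$ gives $\gamma\le c_1r$ and $w\le c_1/p$, as well as $p^3w^2\le1$ if $\alpha\ge3$. Theorem 4.2 applies. ∎

***Proof of Corollary 5.2.*** The Gaussian part of the proof of Theorem 3.2 uses only $C_1\zeta\le\gamma\le c_1/d$. It is therefore valid for every pair $(D,e)$ of Section A.1, and it produces an estimator in $\mathcal B$. Let $C'$ be the constant in its error bound, and take $c_1\le1/(2C')$. Set
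$$e_1=1,\qquad\gamma_k=C_1\{\bar w+e_k/(p\kappa)\},\qquad e_{k+1}=C'd\gamma_k .$$
By induction, $e_k\le1$, $d\gamma_k\le c_1$, and $\hat\Psi^{(k)}$ is supported in $\mathcal A$ with entrywise error at most $C'\gamma_k$. Indeed, these properties give $\|\hat\Psi^{(k)}-\Psi_0\|_\infty\le e_{k+1}\le1$, so the pair $(\hat\Psi^{(k)},e_{k+1})$ is admissible at the next round.

Finally, $\gamma_{k+1}=C_1\bar w+q\gamma_k$ with $q=C_1C'd/(p\kappa)\le1/2$. Hence $\gamma_k\le2C_1\bar w+C_1q^{k-1}/(p\kappa)$. ∎
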